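\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cost}{\mathsf{COST}}
\newcommand{\km}{\textsf{KM-RAM}}
\newcommand{\cs}{\textsf{CS-RAM}}
\newcommand{\sample}{\textsf{SAMPLE}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}

\title{Simpler Algorithms for Time Decay Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a time-decay stream, the weight of a point falls as the point ages.
Braverman, Lang, Ullah and Zhou proved two main theorems about this model.
Under polynomial decay, every offline coreset construction has a streaming counterpart.
Under exponential decay with half-life $h$, $k$-median has a constant factor approximation
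that stores $O(k\log(h\Delta)+h)$ points, where $\Delta$ is the aspect ratio.

We give simpler proofs of both theorems, with the same or better bounds.
The first follows from one invariant of a chain of queues.
For the second, we cut the stream into blocks, cluster each block once, and remember the last
$O(\log(h\Delta))$ results. This removes online facility location, the guesses for the optimal
cost, and the induction over phases.
\end{abstract}

\section{Introduction}
A \emph{streaming algorithm} reads its input once and can retain only a small part of it.
For geometric problems, the retained part is usually a weighted point set on which every candidate
solution costs about as much as it does on the full input. Such a set is called a \emph{coreset}.
When weights never change, coresets can be maintained by the merge-and-reduce
method~\cite{BS80,HM04}.

\subsection{Motivation}
The \emph{time decay} model~\cite{CS03} favors recent data by making the weight of a point a
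decreasing function of its age. Braverman, Lang, Ullah and Zhou~\cite{BLUZ19} gave a general
coreset framework for polynomial decay and a $k$-median algorithm for exponential decay.
Most of their analysis goes into the second result. It adapts an insertion-only algorithm that
must track the growing optimal cost and repeatedly recluster its own summary.

Our starting point is that exponential decay makes this work unnecessary. If the stream is cut at
the right places, an old summary can be deleted, so errors never pass from one summary to the next.

\paragraph{Organization.}
Section~\ref{sec:results} states the two theorems and compares the proofs with the original ones.
Section~\ref{sec:related} credits the ideas we use, and Section~\ref{sec:prelim} fixes the model.
Sections~\ref{sec:poly} and~\ref{sec:exp} contain the two proofs and can be read independently.

\section{Our Contributions}\label{sec:results}
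Theorems~\ref{thm:poly} and~\ref{thm:exp} below are due to~\cite{BLUZ19}; our contribution is their
proofs. We establish them in the slightly stronger forms of Theorems~\ref{thm:poly2}
and~\ref{thm:exp2}, using no lemma of~\cite{BLUZ19}.

\subsection{Polynomial decay}
Here a point of age $a$ has weight $a^{-s}$, for a constant $s>0$. The newest point has age $1$.

\begin{theorem}[{\cite[Theorems 1 and 3]{BLUZ19}}]\label{thm:poly}
Suppose that $\epsilon$-coresets of size $F(n,\epsilon)$ can be built offline from $n$ points in time
$O(nT(\epsilon))$. Then an $\epsilon$-coreset can be maintained under polynomial decay with
$O(\epsilon^{-1}s\log n\,F(n,\epsilon/\log n))$ stored points and update time
$O(\epsilon^{-1}s\log n\,F(n,\epsilon)\,T(\epsilon/\log n))$.
\end{theorem}

\paragraph{Approach.}
Like~\cite{BLUZ19}, we keep coresets of blocks in which the weights are nearly equal.
The original proof schedules merges by a sequence of markers computed from the decay function, and
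bounds the number of blocks by a separate argument about weight ratios.
We keep one queue of bounded length for each block size, and merge when a queue fills up.
The number of blocks is then bounded by construction, and accuracy follows because each block has a
nearly full queue of newer blocks behind it. The original proof was already short, so this is the
smaller of our two simplifications. The regular schedule also lowers the worst-case update time to
$O(\log n\,T(\epsilon/\log n))$.

\subsection{Exponential decay}
Here weights halve every $h$ arrivals. The aspect ratio $\Delta$ is the largest distance in the
stream divided by the smallest nonzero one. As in~\cite[Section 6]{BLUZ19}, the algorithm knows $h$
and $\Delta$, and $h=\Omega(1)$. Logarithms inside $O(\cdot)$ are taken to be at least $1$.

\begin{theorem}[{\cite[Theorems 2, 4 and 5]{BLUZ19}}]\label{thm:exp}
Under exponential decay, a randomized streaming algorithm finds an $O(1)$-approximate $k$-median
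solution for $n$ points in $O(nk\log(h\Delta))$ time while storing $O(k\log(h\Delta)+h)$ points.
\end{theorem}

\paragraph{Approach.}
One would like to forget every point beyond a certain age. This fails when points repeat.
For $k=2$ the stream $x,y,y,y,\dots$ has optimal cost zero, so $x$ can never be forgotten.
We therefore measure age in \emph{blocks}, where a block ends $\lceil h\rceil$ arrivals after its
$(k+1)$st distinct location. A block fits in $O(k+h)$ space, spans a half-life, and cannot be served
by $k$ centers for free. The cost forced by the last complete block then pays for everything more
than $O(\log(h\Delta))$ blocks older. We compress each remaining block to $O(k)$ points and cluster
the union.

The original proof has five lemmas. Two bound the service cost and the number of facilities in online
facility location. Three relate a running guess to the optimum and to the error accumulated across
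phases. Our proof consists of the deterministic observation above (Lemma~\ref{lem:forget}), the
triangle inequality, and a short offline sampling lemma (Lemma~\ref{lem:sample}) that is needed only
for the running time. Also, failure probability $\delta$ costs us no extra space,
whereas~\cite{BLUZ19} runs $\log(1/\delta)$ copies in parallel.

\section{Related Work}\label{sec:related}
Guha, Mishra, Motwani and O'Callaghan~\cite{GMMO00} introduced the method of clustering a stream
piece by piece and then clustering the weighted centers. Our final triangle inequality argument is
theirs. Later algorithms~\cite{COP03,BMO11} saved space by running Meyerson's online facility location
algorithm~\cite{Mey01} in phases, and~\cite{BLUZ19} belongs to this line. We return to the earlier
method.

The closest precedent for Lemma~\ref{lem:forget} is in~\cite{BLUZ19} itself. A phase there may end by
storing $k+h$ distinct points, and their Lemma~5 compares the cost of those points with a geometric
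sum to argue that the optimum has doubled. We use the same kind of comparison to delete the past.
Keeping only recent batches under exponential forgetting also appears in the work of Bidaurrazaga,
P\'erez and Cap\'o~\cite{BPC20} on Lloyd's algorithm.

The sampling rule we use is that of Arthur and Vassilvitskii~\cite{AV07}.
Lemma~\ref{lem:sample} and its proof are a weighted $k$-median version of the $k$-means argument of
Aggarwal, Deshpande and Kannan~\cite{ADK09}. Wei~\cite{Wei16} proves a related bound in expectation
for general metrics.

The queues of Section~\ref{sec:poly} form an exponential histogram in the sense of Datar, Gionis,
Indyk and Motwani~\cite{DGIM02}, with merge-and-reduce coresets~\cite{BS80,HM04} in place of counters.
Cohen and Strauss~\cite{CS03} applied such histograms to decayed sums. Spreading a computation over
later updates is a standard technique; see Overmars and van Leeuwen~\cite{OvL81}.
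A recent time-decay framework~\cite{NPW26} treats linear sketches and moment estimation.
We know of no earlier simplification of either theorem.

\section{Preliminaries}\label{sec:prelim}
The stream $p_1,\dots,p_n$ consists of points of a space $\cX$, possibly with repetitions, and does
not depend on the algorithm's random choices. Logarithms are to base $2$. As in~\cite{BLUZ19}, space
is the number of weighted points stored. Distance evaluations, arithmetic on weights and random draws
take unit time.

Fix a set $Q$ of queries and a function $f:\cX\times Q\to[0,\infty)$. For a multiset $A$ with
weights $w$, put $\bar f(A,q)=\sum_{p\in A}w(p)f(p,q)$.

\begin{definition}[$\epsilon$-coreset]
A weighted set $Z$ is an $\epsilon$-coreset of $A$ if
$(1-\epsilon)\bar f(A,q)\le\bar f(Z,q)\le(1+\epsilon)\bar f(A,q)$ for all $q\in Q$.
\end{definition}

We write \cs\ for the offline algorithm assumed in Theorem~\ref{thm:poly}. From $m\le n$ weighted
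points it builds an $\eta$-coreset in time $O(mT(\eta))$. Following~\cite{BLUZ19}, $F(n,\eta)$ bounds
both its output size and its working space, and $F,T\ge1$. We may assume that the output has at most
$m$ points, since otherwise we can return the input. If \cs\ is randomized, our guarantee holds
whenever all of our calls to it succeed; there are fewer than $n$ of them.

For $k$-median, $\cX$ carries a metric $d$. We put $d(p,C)=\min_{c\in C}d(p,c)$ and
$\cost(A,C)=\sum_{p\in A}w(p)d(p,C)$. The only result we use without proof is an offline constant
factor approximation. The algorithm of~\cite{BLUZ19} calls one in every phase, and ours calls it once.

\begin{proposition}[Mettu and Plaxton~\cite{MP03}]\label{prop:km}
There are a constant $\alpha$ and a deterministic algorithm \km\ with the following guarantee.
Given a weighted set $A$ of $m$ points with aspect ratio at most $\Delta$, it returns in time
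$O(m^2+m\log\Delta)$ a set $C\subseteq A$ of at most $k$ points such that
$\cost(A,C)\le\alpha\,\cost(A,C')$ for every nonempty $C'\subseteq\cX$ of size at most $k$.
\end{proposition}

The time bound appears in this form in~\cite[Section 4]{MP02}. The cited result compares against
$C'\subseteq A$. Allowing $C'\subseteq\cX$ at most doubles the constant, as one sees by moving each
center to its nearest point of $A$.

\section{Polynomial decay}\label{sec:poly}
At time $N\le n$, the point $p_t$ has age $N-t+1$ and weight $w(p_t)=(N-t+1)^{-s}$.
The following statement implies Theorem~\ref{thm:poly}.

\begin{theorem}\label{thm:poly2}
Let $s>0$, $0<\epsilon<1$ and $n\ge2$. Algorithm~\ref{alg:poly} maintains an $\epsilon$-coreset under
polynomial decay with $O(\lceil s/\epsilon\rceil\log n\,F(n,\epsilon/\log n))$ stored points.
It can be implemented with worst-case update time $O(\log n\,T(\epsilon/\log n))$.
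\end{theorem}

\subsection{Algorithm}
Put $M=\lceil8s/\epsilon\rceil$ and $\eta=\epsilon/\log n$. A \emph{block of level $i$} is a run of
$4^i$ consecutive arrivals. We store its starting time and a \emph{summary}, which is a coreset of its
points taken with unit weights. The blocks of level $i$ wait in a queue $\cB_i$, initially empty.

\begin{algorithm}[H]
\caption{Coreset under polynomial decay}\label{alg:poly}
\begin{algorithmic}[1]
\FOR{each arriving point $p$}
  \STATE Append to $\cB_0$ a block whose summary is $p$ with weight $1$.
  \WHILE{some queue $\cB_i$ holds $M+4$ blocks}
    \STATE Remove its four oldest blocks and append their union to $\cB_{i+1}$ as one block.
    \STATE Summarize this block by running \cs\ with accuracy $\eta$ on the four summaries together.
  \ENDWHILE
\ENDFOR
\ENSURE At any time, the union of the summaries, each with its weights multiplied by $a^{-s}$, where
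$a$ is the age of the oldest point of its block.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:poly2}]
The blocks partition the stream, and blocks of lower level are newer. The invariant we need is that
\emph{a queue from which blocks have been removed always holds at least $M$ blocks.}

\emph{Space.} A block of level $i$ has $4^i\le n$ points, so $i\le\frac12\log n$. Each level holds at
most $M+4$ summaries, each of size at most $F(n,\eta)$.

\emph{Accuracy.} Let $B$ be a block of level $i$ with summary $S$, and fix a query $q$.
The function $\bar f$ is additive over unions, and each of the $i$ rounds of reduction changes it by a
factor in $[1-\eta,1+\eta]$. Since $i\eta\le\epsilon/2$, we have $(1-\eta)^i\ge1-\epsilon/2$ and
$(1+\eta)^i\le e^{\epsilon/2}\le1+\epsilon$. Thus
\begin{equation}\label{eq:reduce}
(1-\epsilon/2)\sum_{p\in B}f(p,q)\le\bar f(S,q)\le(1+\epsilon)\sum_{p\in B}f(p,q).
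\end{equation}
Let $a$ and $b$ be the largest and smallest ages in $B$. If $i=0$ then $a=b$. Otherwise the invariant
for $\cB_{i-1}$ gives $b\ge M4^{i-1}$, so $a\le b+4^i\le e^{4/M}b$. In both cases
$(b/a)^s\ge e^{-4s/M}\ge1-\epsilon/2$, and so
\begin{equation}\label{eq:weights}
(1-\epsilon/2)\,w(p)\le a^{-s}\le w(p)\qquad\text{for all }p\in B.
\end{equation}
By \eqref{eq:reduce} and \eqref{eq:weights}, $a^{-s}\bar f(S,q)$ lies between $1-\epsilon$ and
$1+\epsilon$ times $\sum_{p\in B}w(p)f(p,q)$. Now sum over the blocks.

\emph{Time.} Blocks of level $i\ge1$ are created $4^i$ arrivals apart. Each needs a call to \cs\ on at
most $4^i$ points. Run $O(T(\eta))$ steps of that call per arrival, so that it ends before the next
block of level $i$ is created, and hence before its own block leaves the queue. Meanwhile let the
input of the call serve as the summary. It satisfies \eqref{eq:reduce}, and the one unfinished call
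per level occupies $O(F(n,\eta))$ space. Each level thus takes $O(T(\eta))$ time per arrival.
\end{proof}

\paragraph{Unknown length.}
The algorithm uses $n$ only to set $\eta$. If $n$ is unknown, run fresh copies on successive segments
of lengths $n_j=2^{2^j}$, $j\ge1$, and keep the blocks of finished copies. Inequality
\eqref{eq:weights} persists as those blocks age. In copy $j$, merge sixteen blocks at a time, with
$M=\lceil32s/\epsilon\rceil$ and $\eta=2\epsilon/\log n_j$, so that the same proof applies.
Every copy that is started has $n_j\le n^2$. Hence $\eta\ge\epsilon/\log n$, there are $O(\log n)$
levels in all, and the bounds are unchanged for monotone $F$ and $T$.

\section{Exponential decay}\label{sec:exp}
A common factor in the weights does not affect approximation ratios, so we follow~\cite{BLUZ19} in
giving $p_t$ the fixed weight $2^{t/h}$. In the analysis we scale $d$ so that all nonzero distances
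between stream points lie in $[1,\Delta]$. Let $P$ be the weighted stream, let $C^*$ be an optimal set
of at most $k$ centers, and let $\opt=\cost(P,C^*)$.

\paragraph{Adaptive sampling.}
On a weighted set $A$ of $m$ points, the offline procedure \sample\ starts with a set $S$ consisting
of any one point of $A$. It then makes $8k$ draws, stopping early if $\cost(A,S)=0$. Each draw adds to
$S$ one point $p\in A$, chosen with probability $w(p)d(p,S)/\cost(A,S)$. If we keep the current
distances $d(p,S)$, the procedure takes $O(mk)$ time and $O(m)$ space.

\subsection{Algorithm}
For a failure probability $0<\delta<1$, put
\[
L=\lceil\log(2+4h\Delta)\rceil,\qquad r=L+\lceil\log(1/\delta)\rceil .
\]
To \emph{summarize} a block $B$, run \sample\ on it $r$ times independently and keep the set $S$ with
the least $\cost(B,S)$. Then move the weight of every point of $B$ to its nearest point of $S$.

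\begin{algorithm}[H]
\caption{$k$-median under exponential decay}\label{alg:exp}
\begin{algorithmic}[1]
\WHILE{the stream has not ended}
  \STATE Start a new block. Read points into it until it has $k+1$ distinct locations, adding the
  weight of each repeated point to the stored copy.
  \STATE Read $\lceil h\rceil$ more points into the block. The block is now \emph{complete}.
  \STATE Replace the block by its summary. Keep only the last $L$ summaries of complete blocks.
\ENDWHILE
\STATE Let $Z$ be the union of the kept summaries and, if the stream ended inside a block, a summary
of that incomplete block.
\ENSURE $C=\km(Z)$.
\end{algorithmic}
\end{algorithm}

The following statement implies Theorem~\ref{thm:exp}, with any constant failure probability and
even with failure probability $(2+h\Delta)^{-c}$ for any constant $c$.

\begin{theorem}\label{thm:exp2}
With probability at least $1-\delta$, Algorithm~\ref{alg:exp} returns a set $C$ of at most $k$ centers
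with $\cost(P,C)\le7(1+\alpha)\opt$. It stores $O(k\log(h\Delta)+h)$ points and runs in time
$O(nk(\log(h\Delta)+\log(1/\delta)))$.
\end{theorem}

The algorithm does not use $n$, so the guarantee applies to any fixed prefix of the stream.

\subsection{Analysis}
We first analyze the sampling procedure, and then show that the deleted blocks do not matter.

\begin{lemma}\label{lem:sample}
For any weighted set $A$, the output of \sample\ satisfies $\cost(A,S)\le6\,\cost(A,C^*)$ with
probability at least $1/2$.
\end{lemma}
\begin{proof}
Split $A$ into at most $k$ clusters according to the nearest center of $C^*$. Consider a cluster $A_j$
with center $c_j$, total weight $W_j$ and cost $W_j\rho_j$. Its \emph{core} $K_j$ consists of its
points within distance $2\rho_j$ of $c_j$, and has weight at least $W_j/2$ by Markov's inequality.
Call the cluster \emph{covered} if the current set $S$ meets $K_j$; in that case
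$d(c_j,S)\le2\rho_j$. For an uncovered cluster, averaging $d(c_j,S)\le2\rho_j+d(p,S)$ over
$p\in K_j$ gives $d(c_j,S)\le2\rho_j+2\,\cost(K_j,S)/W_j$.
Since $\cost(A_j,S)\le W_j(\rho_j+d(c_j,S))$, summing over the clusters yields
\begin{equation}\label{eq:cores}
\cost(A,S)\le3\,\cost(A,C^*)+2\sum_{j\text{ uncovered}}\cost(K_j,S).
\end{equation}
Call $S$ \emph{bad} if $\cost(A,S)>6\,\cost(A,C^*)$. By \eqref{eq:cores}, a draw made while $S$ is bad
covers a new cluster with probability at least $1/4$. Let $\pi$ be the probability that the final set
is bad. If it is bad, then $S$ was bad before each of the $8k$ draws, because the cost never
increases. So each draw covers a new cluster with probability at least $\pi/4$. At most $k$ draws can
do so, whence $8k\cdot\pi/4\le k$ and $\pi\le1/2$.
\end{proof}

Let $D$ be the prefix of $P$ whose summaries were deleted, and let $R$ be the rest of $P$.
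The blocks, and hence $D$ and $R$, do not depend on the random choices.

\begin{lemma}\label{lem:forget}
Every nonempty set $C$ of stream points satisfies $\cost(D,C)\le\opt$.
\end{lemma}
\begin{proof}
Assume that $D$ is nonempty, and let $R$ begin at time $u$. Since $2^{1/h}-1\ge(\ln2)/h\ge1/(2h)$,
\[
\cost(D,C)\le\Delta\sum_{t<u}2^{t/h}\le\frac{\Delta\,2^{u/h}}{2^{1/h}-1}
\le2h\Delta\,2^{u/h}\le2^{L-1+u/h}.
\]
The set $R$ contains $L$ complete blocks, each with at least $h$ arrivals. So every point in the last
of them has weight at least $2^{L-1+u/h}$. That block has $k+1$ distinct locations, and two of them,
$p$ and $p'$, have the same nearest center in $C^*$. Then $d(p,C^*)+d(p',C^*)\ge d(p,p')\ge1$, and
therefore $\opt\ge2^{L-1+u/h}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp2}]
\emph{Accuracy.} The set $Z$ is obtained from $R$ by moving points. Let $E$ be the total weighted
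distance moved. By Lemma~\ref{lem:sample}, a block $B$ contributes more than $6\,\cost(B,C^*)$ to $E$
with probability at most $2^{-r}$. There are at most $L+1\le2^L$ blocks in $R$, so $E\le6\,\opt$ with
probability at least $1-\delta$. By the triangle inequality, the costs of $R$ and $Z$ differ by at
most $E$ for every set of centers. Lemma~\ref{lem:forget} and Proposition~\ref{prop:km} now give
\begin{align*}
\cost(P,C)&\le\opt+E+\cost(Z,C)\\
&\le\opt+E+\alpha\,\cost(Z,C^*)\le(1+\alpha)(\opt+E)\le7(1+\alpha)\opt .
\end{align*}

\emph{Space.} We store one block of at most $k+1+\lceil h\rceil$ weighted points, and $O(L)$ sets of
at most $8k+1$ points each.

\emph{Time.} Each arrival is compared with at most $k$ stored locations, and summarizing costs $O(kr)$
per arrival. The size $m$ of $Z$ satisfies both $m\le n$ and $m=O(kL)$. So the call to \km\ takes time
$O(m^2+m\log\Delta)=O(nkL)$, where we use that $\log\Delta=O(L)$ when $h=\Omega(1)$.
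The total is $O(nkr)$.
\end{proof}

\paragraph{Extensions.}
If polynomial running time suffices, each block can be summarized by \km\ in place of \sample.
Then $E\le\alpha\,\opt$ always holds, and Lemma~\ref{lem:sample} is not needed. The result is a
deterministic $(1+\alpha)^2$-approximation with the same number of stored points.

As in~\cite{BLUZ19}, the metric can be replaced by a symmetric distance, positive on distinct points,
that satisfies $d(x,z)\le\lambda(d(x,y)+d(y,z))$ for a constant $\lambda\ge1$. This covers $k$-means
and the $M$-estimators with this property. The right side of \eqref{eq:cores} gains a factor
$\lambda^2$, so $\lceil8\lambda^2k\rceil$ draws give $E\le6\lambda^2\opt$ with the same probability.
Lemma~\ref{lem:forget} gains a factor $\lambda$. With an offline $\alpha$-approximation for this
distance as the last step, we get
$\cost(P,C)\le(\lambda+\alpha\lambda^2)(\opt+E)=O(\opt)$.
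The space bound is unchanged, and so is the time bound apart from that one offline call.

\end{document}
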